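# ONE MESH FOR ALL CONTROLS: NEAR-BEST ADAPTIVE DISCRETIZATION OF SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH AND WITHOUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to compute a single finite element mesh that is accurate for all controls and all realizations of an uncertain coefficient and is nearly as small as any such mesh. We first consider linear diffusion equations with piecewise constant coefficients on Lipschitz polytopes in two or three dimensions, with sources ranging over a $d$-dimensional ellipsoid. A randomized algorithm is developed which, with high probability and for a sufficiently large fixed refinement parameter, returns a bisection mesh that is instance optimal for the worst-case sum of energy error and data oscillation. For the tolerance $\varepsilon$, it needs $O(\log^4(d/\varepsilon))$ solves per coefficient. Its central step is a majority vote among meshes. The algorithm is then applied to the distributed control of a monotone semilinear equation with data in an $L^2$-ball. The coefficient is the product of a uniformly Lipschitz random field of arbitrary stochastic dimension and a piecewise constant function depending affinely on $k$ parameters. From $O(\log^{4+k}(1/\varepsilon))$ deterministic linear solves we obtain a mesh that is optimal, up to constant factors in size and tolerance, for the worst-case error of the reduced gradient. No $H^2$-regularity, second-order optimality condition, or fine initial mesh is required.

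**Key words.** optimal control, uncertainty, adaptive finite elements, instance optimality, operator norm, tree approximation, randomized algorithms

**AMS subject classifications.** 35J61, 41A46, 49M25, 65N15, 65N30, 65N50, 68W20

## 1. Introduction.

In this paper we develop and analyze a method that adapts a finite element (FE) mesh to a whole solution operator. The motivation comes from the adaptive trust-region method of Garreis and Ulbrich [17, 18] for semilinear elliptic control problems with and without uncertainty. There, as in [1, 28], the mesh is refined until the gradient at the current control is accurate enough, and these refinements are kept for later controls. Global convergence is proved in [17], but the size of the meshes is not estimated. Moreover, the gradient and the objective function require only $L^2$-accuracy of the adjoint state and the state. Energy norm estimators are nevertheless used, because the usual $L^2$-estimators rely on $H^2$-regularity, which is lost at reentrant corners and at jumps of the coefficient [17, secs. 4 and 6].

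Both issues lead to the same question. Can one compute, at moderate cost, an essentially smallest mesh on which the reduced gradient has a prescribed accuracy for *all* controls and *all* parameters? Such a mesh can serve an entire optimization run, whether or not the problem is convex and its solutions are isolated. The difficulty is that a worst-case error is an operator norm. It is not a sum of element contributions, and the number of relevant sources can be comparable to the number of elements.

We answer the question in two steps. The first concerns linear diffusion equations with piecewise constant coefficients and sources in a $d$-dimensional ellipsoid. We give a randomized algorithm that is instance optimal for the worst-case total error, which combines energy error and data oscillation (Theorem 3.6). This means that the computed mesh has error $O(\varepsilon)$ and at most a constant times as many elements as any conforming bisection mesh with error $2^{-9}\varepsilon$. For a fixed failure probability, $O(\log^4(d/\varepsilon))$ solves per coefficient suffice, all on meshes of size at most proportional to that of the output. The algorithm computes meshes that are good on average for certain distributions of sources and then bisects the simplices that are bisected in at least half of these meshes. The same vote gives a minimax theorem for arbitrary bounded families of functions (Theorem 3.2).

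In the second step we consider distributed control of a monotone semilinear equation with all data in an $L^2$-ball. The coefficient is a uniformly Lipschitz random field times a piecewise constant function with $k\ge0$ affine parameters. On every mesh, the worst-case $L^2$-errors of the state and of the gradient are equivalent to the square of an approximation constant of linear reference operators (Theorem 4.1). Hence $O(\log^{4+k}(1/\varepsilon))$ deterministic linear solves yield a mesh that is instance optimal for these errors themselves, with no oscillation term (Theorem 5.2). With multigrid, the work is linear in the size of this mesh up to logarithms. For $k=0$, a single reference operator suffices, whatever the dimension of the random field.

The optimality theory of adaptive FE methods is mostly concerned with one solution. Optimal rates are proved in [7, 10], instance optimality for the two-dimensional Poisson problem in [13], and near-best approximation of a given function in [8]. Optimal $L^2$-rates are obtained in [12] on convex domains with mildly graded meshes, and this approach is carried over to control problems in [20]. The spatial meshes in [15] are adapted to a mean square error. The recent method [5] treats several goal functionals on one mesh by cycling through them, with constants that depend on their number. Greedy reduced basis methods [6] address worst-case errors, but use one solve per basis function and do not optimize the mesh. For a given mesh, the approximation constant mentioned above can be bounded as in [23]. We are not aware of an earlier method that provably minimizes it over meshes up to constant factors.

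Several of our tools are borrowed. Alternating refinement and coarsening goes back to [7], the localization of best approximation errors is due to Veeser [26], and the pruning of trees is taken from [9]. Reweighting followed by a vote is the principle of boosting [16]. Our reweighting is a sketched matrix iteration in the spirit of [2], with the $p$-norm potential of [21]. The use of a deterministic reference operator follows [15, 17].

Optimality always refers to the worst case over a class of data; one particular optimal control may be resolved by a smaller mesh. We treat only the spatial discretization, and not the cost of stochastic quadrature or of the optimization itself. The numerical constants in the algorithm are not tuned, and no experiments are reported.

Section 2 introduces the control problem. The algorithm is presented in section 3, with the proof of its optimality in Appendix A. Section 4 contains the two-sided error estimates, and section 5 combines both parts.

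## 2. Model problem.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded polytopal domain with Lipschitz boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $B_\varrho$ for its closed ball of radius $\varrho>0$ about zero. The space $Y:=H_0^1(\Omega)$ carries the norm $\|v\|_Y:=\|\nabla v\|$, and $A_\kappa y:=-\operatorname{div}(\kappa\nabla y)$.

### 2.1. A class of control problems with uncertain coefficients.

The state $y\in Y$ and the adjoint state $z\in Y$ are the weak solutions of

$$A_\kappa y+\varphi(y)=u+f,\qquad A_\kappa z+\varphi'(y)z=\hat q-y. \tag{2.1}$$

The pair $(\kappa,f)$ may depend on a random parameter $\xi$. With $\gamma>0$, we consider

$$\min_{u\in U_{\rm ad}}\ \hat J(u):=\tfrac12\,\mathbb E\|y-\hat q\|^2+\tfrac\gamma2\|u\|^2. \tag{2.2}$$

*Assumption 2.1.* The data have the following properties.

- $\mathscr T_0$ is a conforming triangulation of $\Omega$ satisfying the matching condition for bisection of [24, sec. 4].
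- $\varphi\in C^2(\mathbb R)$ is nondecreasing, $\varphi(0)=0$, and $|\varphi''(t)|\le c_\varphi(1+|t|^\nu)$, where $\nu\ge1$, and $\nu\le3$ if $n=3$.
- For some $k\in\mathbb N_0$, the functions $\kappa^0,\dots,\kappa^k$ are piecewise constant on $\mathscr T_0$. The *reference coefficients* $\kappa_b:=\kappa^0+\sum_{i=1}^kb_i\kappa^i$ satisfy $0<\underline\kappa\le\kappa_b\le\overline\kappa$ for all $b\in[-1,1]^k$.
- $\mathscr K$ is a set of coefficients containing all $\kappa_b$. Each of its members has the form $a\kappa_b$ with $a\in W^{1,\infty}(\Omega)$, $\bar a^{-1}\le a\le\bar a$, and $|\nabla a|\le\bar a$, where $\bar a\ge1$ is fixed.
- The map $\xi\mapsto(\kappa,f)\in L^\infty(\Omega)\times L^2(\Omega)$ is strongly measurable with values in $\mathscr K\times B_\varrho$. Furthermore, $\hat q\in B_\varrho$, and $U_{\rm ad}\subset B_\varrho$ is nonempty, closed, and convex.

A deterministic coefficient corresponds to $k=0$ and $\mathscr K=\{\kappa^0\}$. By monotonicity, the equations (2.1) are uniquely solvable, and $\nabla\hat J(u)=\gamma u-\mathbb Ez$, cf. [17, 18]. As in [17], stationarity is measured by

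$$\chi(u):=\|u-P_{U_{\rm ad}}(u-\tau\nabla\hat J(u))\|$$

with a fixed $\tau>0$ and the projection $P_{U_{\rm ad}}$ onto $U_{\rm ad}$.

### 2.2. Space discretization.

Let $\mathbb T$ be the set of conforming meshes obtained from $\mathscr T_0$ by bisection [24]. These meshes are uniformly shape regular. We fix a degree $r\ge1$, let $Y_{\mathscr T}\subset Y$ be the space of continuous piecewise polynomials of degree at most $r$ on $\mathscr T\in\mathbb T$, and put $h_K:=|K|^{1/n}$.

The Galerkin discretization of the system (2.1) in $Y_{\mathscr T}$ defines $y_{\mathscr T}$ and $z_{\mathscr T}$, and thereby $\hat J_{\mathscr T}$ and $\chi_{\mathscr T}$. The control is not discretized. We want to minimize the worst-case errors

$$E_y(\mathscr T):=\sup\|y-y_{\mathscr T}\|,\qquad E_z(\mathscr T):=\sup\|z-z_{\mathscr T}\|, \tag{2.3}$$

where the suprema are taken over $\kappa\in\mathscr K$ and $u,f,\hat q\in B_\varrho$. Since the distribution of $(\kappa,f)$ may be a point mass, $E_z(\mathscr T)$ is exactly the supremum of $\|\nabla\hat J(u)-\nabla\hat J_{\mathscr T}(u)\|$ over all problems and controls admitted for the given $\varphi$, $\mathscr K$, and $\varrho$.

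Constants hidden in $\lesssim$ and $O(\cdot)$ depend at most on $\mathscr T_0,r,\varphi,k,\underline\kappa,\overline\kappa,\bar a,\varrho$, and on the parameter $m$ of subsection 3.4.

Let $\mathscr F$ be the forest of all simplices generated from $\mathscr T_0$ by repeated bisection, including those of $\mathscr T_0$. The children of $K\in\mathscr F$ are denoted by $K'$ and $K''$. A *tree* is a finite, possibly empty set $S\subset\mathscr F$ that contains all ancestors of its members. Bisecting the members of $S$ produces a possibly nonconforming partition $\mathscr L(S)$ of $\Omega$ with $\#\mathscr T_0+\#S$ elements. Unions and intersections of trees are trees.

Each $\mathscr T\in\mathbb T$ equals $\mathscr L(S(\mathscr T))$ for a unique tree $S(\mathscr T)$. Conversely, let $\mathscr T(S)$ be the coarsest mesh in $\mathbb T$ whose tree contains $S$. Then

$$\#\mathscr T(S)-\#\mathscr T_0\le c_0\,\#S \tag{2.4}$$

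with $c_0\ge1$ depending only on $\mathscr T_0$. This is the closure estimate of [7] and [24, Thm. 6.1], applied to the process that repeatedly marks the elements of the current mesh belonging to $S$. Each member of $S$ is marked at most once in this process.

## 3. An algorithm for worst-case mesh refinement.

For $(y,g)\in Y\times L^2(\Omega)$ and $\mathscr T\in\mathbb T$, the oscillation and the total error are given by

$$\operatorname{osc}(\mathscr T;g)^2:=\sum_{K\in\mathscr T}h_K^2\min_{P\in\mathbb P_{r-1}}\|g-P\|_{L^2(K)}^2,$$

$$\operatorname{err}(\mathscr T;y,g)^2:=\operatorname{dist}_Y(y,Y_{\mathscr T})^2+\operatorname{osc}(\mathscr T;g)^2.$$

Let linear maps $(y_j,g_j):\mathbb R^d\to Y\times L^2(\Omega)$, $j=1,\dots,n_\kappa$, be given. Our aim is a small mesh with a small value of

$$W(\mathscr T):=\max_{|x|\le1}\Big(\sum_{j=1}^{n_\kappa}\operatorname{err}\big(\mathscr T;y_j(x),g_j(x)\big)^2\Big)^{1/2}, \tag{3.1}$$

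where $|\cdot|$ is the Euclidean norm. Later, $y_j(x)$ will solve a PDE with the $j$th coefficient and the source $g_j(x)$. With weights included in the maps, (3.1) is a mean square over the coefficients. If the $j$th pair depends only on the $j$th block of $x$, it is the maximum over the coefficients.

### 3.1. Local errors and the majority vote.

For $K\in\mathscr F$ we set

$$e_K(y,g):=\min_{P\in\mathbb P_r}\|\nabla(y-P)\|_{L^2(K)}^2+h_K^2\min_{P\in\mathbb P_{r-1}}\|g-P\|_{L^2(K)}^2$$

and $e(S;y,g):=\sum_{K\in\mathscr L(S)}e_K(y,g)$. These are positive semidefinite quadratic forms in $(y,g)$, and $e(S;y,0)\le\|y\|_Y^2$.

The main theorem of [26] states that, on shape regular conforming meshes of a Lipschitz domain, $\operatorname{dist}_Y(y,Y_{\mathscr T})^2$ is equivalent to the sum of the squared elementwise best errors of the gradient. Thus, with $c_V\ge1$ depending only on $\mathscr T_0$ and $r$,

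$$e(S(\mathscr T);y,g)\le\operatorname{err}(\mathscr T;y,g)^2\le c_V^2\,e(S(\mathscr T);y,g). \tag{3.2}$$

We call nonnegative numbers $(e_K)_{K\in\mathscr F}$ an *error family* if $\Delta_K:=e_K-e_{K'}-e_{K''}\ge0$ for all $K$. The numbers $e_K(y,g)$ and their nonnegative linear combinations are examples. For an error family, $e(S):=\sum_{K\in\mathscr L(S)}e_K$ equals $e(\emptyset)-\sum_{K\in S}\Delta_K$. As this is nonnegative for every tree, there is a number $e_\infty\ge0$ such that

$$e(S)=e_\infty+\sum_{K\in\mathscr F\setminus S}\Delta_K\quad\text{for all trees }S. \tag{3.3}$$

In particular, $e$ is nonincreasing with respect to inclusion, and $e(S\cap S')\le e(S)+e(S')$.

The union of $R$ trees can be $R$ times as large as each of them. A vote avoids this loss.

LEMMA 3.1 (Majority vote). *Let $S^1,\dots,S^R$ be trees, let $\omega_i\ge0$ satisfy $\sum_i\omega_i=1$, and define*

$$S:=\Big\{K\in\mathscr F:\sum_{i:\,K\in S^i}\omega_i\ge\tfrac12\Big\}.$$

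*Then $S$ is a tree. For every error family and every set $X\subset\mathscr F$,*

$$e(S)\le2\sum_i\omega_i\,e(S^i),\qquad \#(S\setminus X)\le2\sum_i\omega_i\,\#(S^i\setminus X).$$

*Proof.* A parent receives at least the votes of its children, so $S$ is a tree. For every $K$ we have

$$1_{K\notin S}\le2\sum_i\omega_i1_{K\notin S^i},\qquad 1_{K\in S}\le2\sum_i\omega_i1_{K\in S^i}.$$

Insert the first inequality into (3.3), and sum the second over $K\notin X$. ∎

Consequently, the worst case is essentially no harder than the hardest average case, even for families without linear structure.

THEOREM 3.2 (Minimax theorem for meshes). *Let $\mathscr P\subset Y\times L^2(\Omega)$ be nonempty and bounded, and let $N\in\mathbb N_0$. Define*

$$a_N:=\sup_\mu\ \min_{\#S\le N}\int e(S;y,g)\,\mathrm d\mu(y,g),$$

*where $\mu$ ranges over the finitely supported probability measures on $\mathscr P$. Then*

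$$\tfrac12\min_{\#S\le2N}\ \sup_{(y,g)\in\mathscr P}e(S;y,g)\ \le\ a_N\ \le\ \min_{\#S\le N}\ \sup_{(y,g)\in\mathscr P}e(S;y,g).$$

*Proof.* The second inequality is clear. There are finitely many trees $S^1,\dots,S^R$ with at most $N$ members. The vectors $(e(S^i;y,g))_{i=1}^R$, $(y,g)\in\mathscr P$, form a bounded set. Von Neumann's minimax theorem, applied to its closed convex hull and the probability simplex, provides weights with $\sum_i\omega_ie(S^i;y,g)\le a_N$ on $\mathscr P$. Now use Lemma 3.1 with $X=\emptyset$. ∎

By (2.4) and (3.2), the same statement holds for conforming meshes and total errors, with other constants. The proof involves exponentially many trees. For the family in (3.1), we next construct suitable votes among $O(\log(2d))$ trees.

### 3.2. Formulation of the algorithm.

The counterpart of $W$ for trees is

$$w(S):=\max_{|x|\le1}\Big(\sum_je(S;y_j(x),g_j(x))\Big)^{1/2}.$$

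By (3.2) and monotonicity,

$$w(S(\mathscr T))\le W(\mathscr T),\qquad W(\mathscr T(S))\le c_V\,w(S). \tag{3.4}$$

The algorithm generates trees $\emptyset=S_0\subset S_1\subset\dots\subset S_L$ for tolerances $\varepsilon_\ell$ that are halved from level to level. On level $\ell$ it uses an auxiliary mesh $\hat{\mathscr T}\in\mathbb T$, whose tree $\hat S$ contains $S_{\ell-1}$, and computable linear maps $\hat y_j:\mathbb R^d\to Y_{\hat{\mathscr T}}$. The required accuracy is

$$\sum_j\Big(\|y_j(x)-\hat y_j(x)\|_Y^2+\operatorname{osc}(\hat{\mathscr T};g_j(x))^2\Big)\le\vartheta^2\varepsilon_\ell^2|x|^2\quad\forall x\in\mathbb R^d,\qquad\vartheta:=2^{-9}. \tag{3.5}$$

We define symmetric positive semidefinite $d\times d$ matrices by

$$x^\top\hat H_Kx:=\sum_je_K(\hat y_j(x),g_j(x)),\qquad\hat H(S):=\sum_{K\in\mathscr L(S)}\hat H_K.$$

They are never assembled.

Average-case problems are solved by the routine $\mathrm{PRUNE}(e,S^\circ,\hat S,t)$. Its arguments are an error family, two trees $S^\circ\subset\hat S$, and a number $t>0$. For $i=0,1,2,\dots$, it computes a tree $S$ solving

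$$\min_{S^\circ\subset S\subset\hat S}\ e(S)+2^{-i}t\,\#(S\setminus S^\circ), \tag{3.6}$$

and it returns $S$ as soon as $e(S)\le3t$ or $2^i\ge\#\hat S$. Problem (3.6) is solved in linear time by the recursion of [9]: put $V_K:=e_K$ on $\mathscr L(\hat S)$ and $V_K:=\min\{e_K,\,2^{-i}t+V_{K'}+V_{K''}\}$ on $\hat S\setminus S^\circ$, and trace the minimizing choices downwards.

Algorithm 1 combines these components. The powers of $G_{i-1}$ emphasize the sources that the previous trees resolve badly.

---

**Algorithm 1:** Worst-case mesh refinement by majority vote

**Input:** $\varepsilon\in(0,\frac12]$, a failure probability $\beta\in(0,1)$, and a bound $w_0\ge w(\emptyset)$.

**Parameters:** the smallest integer $L\ge1$ with $2^L\varepsilon\ge w_0$; $\varepsilon_\ell:=2^{L-\ell}\varepsilon$; the smallest odd integer $p=2q+1\ge\max\{3,\log_2d\}$; $R:=2^{11}p$.

**Output:** the mesh $\mathscr T:=\mathscr T(S_L)$.

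Set $S_0:=\emptyset$. **For** $\ell=1,\dots,L$:

1. Choose $\hat{\mathscr T}$ and $\hat y_j$, see subsection 3.4. Set $G_0:=0$ and $M:=\lceil32\ln(2LR\,\#\hat{\mathscr T}/\beta)\rceil$.
2. **For** $i=1,\dots,R$:
   - Draw fresh independent standard Gaussian vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^d$ and compute $x_s:=G_{i-1}^q\zeta_s$.
   - If all $x_s$ vanish, set $S^i:=S_{\ell-1}$. Otherwise set
   $$\bar e_K:=\frac{\sum_sx_s^\top\hat H_Kx_s}{\sum_s|x_s|^2},\qquad S^i:=\mathrm{PRUNE}(\bar e,S_{\ell-1},\hat S,2^{-8}\varepsilon_\ell^2).$$
   - Set $G_i:=G_{i-1}+\hat H(S^i)$, represented by the list $S^1,\dots,S^i$.
3. Let $S_\ell$ consist of the simplices that belong to $S^i$ for at least $R/2$ indices $i$.

---

### 3.3. Optimality of the computed mesh.

The analysis uses the auxiliary problems only through the following condition, which is verified in subsection 3.4.

*Assumption 3.3.* On every level $\ell$ with $w(S_{\ell-1})\le\varepsilon_{\ell-1}$, the choice in step 1 satisfies (3.5).

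THEOREM 3.4. *Let Assumption 3.3 hold. With probability at least $1-\beta$, the output of Algorithm 1 satisfies $W(\mathscr T)\le c_V\varepsilon$ and*

$$\#\mathscr T-\#\mathscr T_0\le2c_0\,(\#\mathscr T^*-\#\mathscr T_0)\quad\text{for all }\mathscr T^*\in\mathbb T\text{ with }W(\mathscr T^*)\le2^{-9}\varepsilon. \tag{3.7}$$

*Proof.* See Appendix A. ∎

The constants $c_0$ and $c_V$ depend only on $\mathscr T_0$ and $r$. In particular, they involve neither $d$ nor $n_\kappa$, and no decay rate of the best errors is assumed.

### 3.4. Satisfying the accuracy condition.

We now assume that

$$y_j(x)=A_{\kappa_j}^{-1}g_j(x),\qquad\sum_j\|g_j(x)\|^2\le|x|^2, \tag{3.8}$$

where the $\kappa_j$ are piecewise constant on $\mathscr T_0$ with values in $[\underline\kappa,\overline\kappa]$. By Poincaré's inequality, we can take $w_0:=(1+\underline\kappa^{-1})\operatorname{diam}\Omega$.

Let $\mathscr T^+$ be the coarsest conforming refinement of $\mathscr T$ in which every element is bisected, and let $\mathscr T^{+m}$ be the result of $m$ such steps. Applying (2.4) to the tree $S(\mathscr T)\cup\mathscr T$ and iterating gives

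$$\#\mathscr T^{+m}\le(2c_0)^m\,\#\mathscr T. \tag{3.9}$$

The next lemma is a special case of the contraction argument in [10].

LEMMA 3.5. *There are $c_s>0$ and $\alpha\in(0,1)$, depending only on $\mathscr T_0,r,\underline\kappa,\overline\kappa$, with the following property. If $\mathscr T\in\mathbb T$, $g\in L^2(\Omega)$, $y=A_{\kappa_j}^{-1}g$, and $y_m$ is the Galerkin approximation of $y$ on $\mathscr T^{+m}$, then*

$$\big(\|y-y_m\|_Y^2+\operatorname{osc}(\mathscr T^{+m};g)^2\big)^{1/2}\le c_s\alpha^m\operatorname{err}(\mathscr T;y,g).$$

*Proof.* Let $\epsilon_m$ be the energy norm of $y-y_m$, and let $\eta_m$ be the standard residual estimator. Reliability gives $\epsilon_m\lesssim\eta_m$. Every element is bisected in each step, so estimator reduction [10, Cor. 3.4] and Galerkin orthogonality give

$$\eta_{m+1}^2\le\rho\,\eta_m^2+C(\epsilon_m^2-\epsilon_{m+1}^2)$$

with $\rho<1$. Hence $\eta_m^2+C\epsilon_m^2$ decreases in each step by at least $(1-\rho)\eta_m^2$. By reliability, this is a fixed fraction of its value.

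Since $\kappa_j$ is piecewise constant, efficiency [27] and Céa's lemma yield

$$\eta_0\lesssim\epsilon_0+\operatorname{osc}(\mathscr T;g)\lesssim\operatorname{err}(\mathscr T;y,g).$$

Finally, $\operatorname{osc}(\mathscr T^{+m};g)\le2^{-m/n}\operatorname{osc}(\mathscr T;g)$. ∎

Let $m_*$ be the smallest positive integer with $2c_sc_V\alpha^{m_*}\le\vartheta/2$. In step 1 of the algorithm we choose

$$\hat{\mathscr T}:=\mathscr T(S_{\ell-1})^{+m},\qquad\hat y_j(x):=Z_jg_j(x). \tag{3.10}$$

Here $Z_j$ is either the Galerkin solution operator of $A_{\kappa_j}$ on $\hat{\mathscr T}$ or a symmetric linear approximation of it with error at most $\vartheta\varepsilon_\ell/2$ in the operator norm from $L^2(\Omega)$ to $Y$. One application of $Z_j$ is called a *solve*.

THEOREM 3.6. *Let (3.8) hold, fix $m\ge m_*$, and use (3.10). Then the conclusions of Theorem 3.4 hold. Algorithm 1 performs*

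$$O\big(n_\kappa\ln^4(d/(\varepsilon\beta))\big)$$

*solves, each on a mesh with at most $(2c_0)^m\,\#\mathscr T$ elements.*

*Proof.* If $w(S_{\ell-1})\le\varepsilon_{\ell-1}$, then $W(\mathscr T(S_{\ell-1}))\le2c_V\varepsilon_\ell$ by (3.4). For exact Galerkin solutions, Lemma 3.5 therefore gives (3.5) with $\vartheta/2$ in place of $\vartheta$. By (3.8), inexact solves add at most $\vartheta\varepsilon_\ell|x|/2$ to the square root of its left-hand side. Thus Assumption 3.3 holds.

The bound on the auxiliary meshes follows from (3.9) and $S_{\ell-1}\subset S_L$. Since $S_\ell\subset\hat S$, we also have $\#\hat{\mathscr T}\le(2c_0)^{m\ell}\#\mathscr T_0$ on level $\ell$. Hence $L$, $p$, $R$, and $M$ are all $O(\ln(d/(\varepsilon\beta)))$.

The quadratic form of $G_i$ is $\sum_j\mathfrak e_i(\hat y_j(x),g_j(x))$, where $\mathfrak e_i:=\sum_{i'\le i}e(S^{i'};\cdot,\cdot)$ involves only elementwise projections. A product of $G_i$ with a vector thus needs two solves for each $j$: one for $\hat y_j$ and one for its transpose. All the numbers $x_s^\top\hat H_Kx_s$ are obtained from one further solve for each $j$ and $s$. The total is at most $LRMp\,n_\kappa$. ∎

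*Remark 3.7.* The threshold $m_*$ depends only on $\mathscr T_0,r,\underline\kappa,\overline\kappa$. It need not be known: with $m:=\lceil\ln\ln(3/\varepsilon)\rceil$, the conclusions of Theorem 3.4 hold for all sufficiently small $\varepsilon$. The bounds on the number of solves and on the auxiliary meshes then grow by at most a power of $\ln(1/\varepsilon)$.

## 4. Error estimates for the control problem.

We return to section 2 and compare the errors (2.3) with the approximation constant of the linear reference operators,

$$\delta(\mathscr T):=\sup_{b\in[-1,1]^k}\ \sup_{\|g\|\le1}\operatorname{dist}_Y(A_{\kappa_b}^{-1}g,Y_{\mathscr T}).$$

The upper bounds below follow the Aubin–Nitsche duality argument. We linearize at the exact state, so that no $L^\infty$-bound for discrete states on graded meshes is needed.

THEOREM 4.1. *Let Assumption 2.1 hold. For every $\mathscr T\in\mathbb T$,*

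$$\delta(\mathscr T)^2\lesssim E_y(\mathscr T)\lesssim\delta(\mathscr T)^2,\qquad\delta(\mathscr T)^2\lesssim E_z(\mathscr T)\lesssim\delta(\mathscr T)^2.$$

*Proof.* Write $\delta=\delta(\mathscr T)$ and note that $\delta\lesssim1$. Let $\kappa=a\kappa_b\in\mathscr K$ and $u,f,\hat q\in B_\varrho$.

*Preparations.* Suppose that $\psi\in Y$ and $A_\kappa\psi=g\in L^2(\Omega)$. Testing with $v/a$, $v\in Y$, shows that

$$A_{\kappa_b}\psi=a^{-1}(g+\kappa_b\nabla a\cdot\nabla\psi).$$

Since $\|\psi\|_Y\lesssim\|g\|$, it follows that

$$\operatorname{dist}_Y(\psi,Y_{\mathscr T})\lesssim\delta\,\|A_\kappa\psi\|. \tag{4.1}$$

By monotonicity, $y$, $z$, $y_{\mathscr T}$, and $z_{\mathscr T}$ are uniformly bounded in $Y$. Since $n\le3$, Stampacchia's estimate for equations with a monotone lower order term and an $L^2$ right-hand side [25, sec. 4.2] bounds $y$ and $z$ uniformly in $L^\infty(\Omega)$. Hence $\|A_\kappa y\|+\|A_\kappa z\|\lesssim1$, and the symmetric form

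$$\mathfrak a(v,\tilde v):=(\kappa\nabla v,\nabla\tilde v)+(\varphi'(y)v,\tilde v)$$

is uniformly bounded and coercive on $Y$.

For $v_1,v_2$ in a fixed bounded subset of $Y$, the growth condition, Hölder's inequality, and the embedding $Y\hookrightarrow L^{\nu+3}(\Omega)$ give, as in [17, Lem. 4.2],

$$\int_\Omega|\varphi'(v_1)-\varphi'(v_2)|\,|v|\,|\tilde v|\,\mathrm dx\lesssim\|v_1-v_2\|_Y\|v\|_Y\|\tilde v\|_Y. \tag{4.2}$$

For $\|g\|\le1$, let $\psi\in Y$ solve $\mathfrak a(\psi,\cdot)=(g,\cdot)$, and let $\psi_{\mathscr T}$ be its $Y$-orthogonal projection onto $Y_{\mathscr T}$. Stampacchia's estimate and (4.1) yield

$$\|\psi\|_{L^\infty(\Omega)}+\|\psi_{\mathscr T}\|_Y\lesssim1,\qquad\|\psi-\psi_{\mathscr T}\|_Y\lesssim\delta. \tag{4.3}$$

*Upper bound for the state.* Put $e_y:=y-y_{\mathscr T}$. The state operator is strongly monotone and, by (4.2), Lipschitz continuous on bounded sets. Céa's lemma and (4.1) give $\|e_y\|_Y\lesssim\delta$. For $v\in Y_{\mathscr T}$, Galerkin orthogonality and (4.2) imply

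$$|\mathfrak a(e_y,v)|=\Big|\int_0^1\big((\varphi'(y)-\varphi'(y-te_y))e_y,v\big)\,\mathrm dt\Big|\lesssim\|e_y\|_Y^2\|v\|_Y. \tag{4.4}$$

Therefore

$$(e_y,g)=\mathfrak a(e_y,\psi-\psi_{\mathscr T})+\mathfrak a(e_y,\psi_{\mathscr T})\lesssim\delta^2,$$

and so $\|e_y\|\lesssim\delta^2$.

*Upper bound for the adjoint state.* Put $e_z:=z-z_{\mathscr T}$ and $\phi:=\varphi'(y_{\mathscr T})-\varphi'(y)$. Then

$$\mathfrak a(e_z,v)=-(e_y,v)+(\phi z_{\mathscr T},v)\quad\forall v\in Y_{\mathscr T}.$$

By (4.2), the right-hand side is $O(\delta\|v\|_Y)$. Coercivity and (4.1) give $\|e_z\|_Y\lesssim\delta$. Next,

$$(e_z,g)=\mathfrak a(e_z,\psi-\psi_{\mathscr T})-(e_y,\psi_{\mathscr T})-(\phi e_z,\psi_{\mathscr T})-(\phi z,\psi-\psi_{\mathscr T})+(\phi z,\psi).$$

The first four terms are $O(\delta^2)$ by (4.2), (4.3), and the bounds already proved. Since $y$ is bounded, $|\phi|\lesssim|e_y|+|e_y|^{\nu+1}$. Since $z$ and $\psi$ are bounded and $\nu\ge1$,

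$$|(\phi z,\psi)|\lesssim\|e_y\|+\|e_y\|_Y^{\nu+1}\lesssim\delta^2.$$

Thus $\|e_z\|\lesssim\delta^2$.

*Lower bounds.* Fix $b\in[-1,1]^k$ and $\|g\|\le1$. Set $\kappa:=\kappa_b$, $f:=0$, and $v:=A_{\kappa_b}^{-1}g$, so that $\|v\|_{L^\infty(\Omega)}\lesssim1$. Below, $s\in(0,1]$ is a small number that does not depend on $b$, $g$, or $\mathscr T$.

First take $u:=0$ and $\hat q:=s(g+\varphi'(0)v)$, which lies in $B_\varrho$ for small $s$. Then $y=y_{\mathscr T}=0$, $z=sv$, and $z_{\mathscr T}$ is the $\mathfrak a$-orthogonal projection of $z$. Hence

$$\varrho\,\|e_z\|\ge(e_z,\hat q)=\mathfrak a(e_z,e_z)\ge\underline\kappa s^2\operatorname{dist}_Y(v,Y_{\mathscr T})^2.$$

Now take $u:=sg+\varphi(sv)$. Then $\|u\|\lesssim s$, so $u\in B_\varrho$ for small $s$. Moreover, $y=sv$ and $\|y_{\mathscr T}\|_Y\lesssim s$. By (4.4),

$$s\,(e_y,g+\varphi'(y)v)=\mathfrak a(e_y,y)=\mathfrak a(e_y,e_y)+\mathfrak a(e_y,y_{\mathscr T})\ge(\underline\kappa-Cs)\|e_y\|_Y^2.$$

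If $Cs\le\underline\kappa/2$, this gives $\|e_y\|\gtrsim\|e_y\|_Y^2\ge s^2\operatorname{dist}_Y(v,Y_{\mathscr T})^2$. Taking suprema over $b$ and $g$ proves both lower bounds. ∎

## 5. Adaptive discretization of the control problem.

It remains to express $\delta$ in the form (3.1). Let $\varepsilon\in(0,\frac14]$ be the desired accuracy of the gradient, and put $\eta:=\sqrt\varepsilon$.

### 5.1. Reduction to finitely many sources and coefficients.

Bisect all elements of $\mathscr T_0$ uniformly until their diameters are at most $\eta$. Let $U_\eta$ be the space of piecewise constant functions on this partition. Its dimension is $d_0\lesssim\eta^{-n}$.

Let $n_c:=\lceil(\overline\kappa/\underline\kappa)\ln(1/\eta)\rceil$. Let $b^1,\dots,b^{n_\kappa}\in[-1,1]^k$ be the tensor grid formed from the zeros of the Chebyshev polynomial of degree $2n_c$. Thus $n_\kappa=(2n_c)^k$, which equals one if $k=0$.

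We set $\kappa_j:=\kappa_{b^j}$ and $d:=n_\kappa d_0$. For $x\in\mathbb R^d$, let $g_j(x)\in U_\eta$ be the function whose coefficients in the basis of normalized indicator functions form the $j$th block of $x$. With $y_j:=A_{\kappa_j}^{-1}g_j$, condition (3.8) holds, and

$$W(\mathscr T)=\max_j\ \max_{g\in U_\eta,\ \|g\|\le1}\operatorname{err}(\mathscr T;A_{\kappa_j}^{-1}g,g). \tag{5.1}$$

LEMMA 5.1. *For every $\mathscr T\in\mathbb T$,*

$$\max_{K\in\mathscr T}h_K\lesssim\delta(\mathscr T),\qquad W(\mathscr T)\lesssim\delta(\mathscr T)\lesssim W(\mathscr T)+\eta.$$

*Proof.* Each $K\in\mathscr T$ contains a ball of radius comparable to $h_K$. Let $v$ be a fixed nonzero smooth function with compact support in the unit ball, rescaled to this ball. Since $\kappa_b$ is constant on $K$, we have $\|A_{\kappa_b}v\|\lesssim h_K^{n/2-2}$. Since $\nabla v$ is not a polynomial on the ball, scaling gives $\operatorname{dist}_Y(v,Y_{\mathscr T})\gtrsim h_K^{n/2-1}$. This proves the first estimate. The second follows from it and from $\operatorname{osc}(\mathscr T;g)\le\|g\|\max_Kh_K$.

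For the third, let $\|g\|\le1$, and let $v\in Y$ be a unit vector that is $Y$-orthogonal to $Y_{\mathscr T}$. We have to bound $F(b):=(A_{\kappa_b}^{-1}g,v)_Y$. The $L^2$-projection $\Pi$ onto $U_\eta$ satisfies $\|g-\Pi g\|_{Y^*}\le\eta$ by the elementwise Poincaré inequality. Therefore

$$|F(b^j)|\le W(\mathscr T)+\eta/\underline\kappa\quad\text{for all }j. \tag{5.2}$$

The operator $C_b:=I-\overline\kappa^{-1}(-\Delta)^{-1}A_{\kappa_b}$ on $Y$ is affine in $b$ and has norm at most $1-\underline\kappa/\overline\kappa$. Truncating the series

$$A_{\kappa_b}^{-1}=\overline\kappa^{-1}\sum_{i\ge0}C_b^i(-\Delta)^{-1}$$

gives a polynomial $P$ of degree at most $n_c$ with $|F-P|\lesssim\eta$ on $[-1,1]^k$.

By the Ehlich–Zeller inequality [14], the maximum modulus on $[-1,1]$ of a univariate polynomial of degree at most $n_c$ is at most $\sqrt2$ times its maximum modulus on the $2n_c$ Chebyshev zeros. Applying this in each variable gives $|P(b)|\le2^{k/2}\max_j|P(b^j)|$. Together with (5.2), this proves the claim. ∎

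### 5.2. A near-best mesh for all controls and parameters.

We can now state the result for problem (2.2).

THEOREM 5.2. *Let Assumption 2.1 hold and fix $m\ge m_*$. There are constants $c,C>0$, with the dependencies stated in subsection 2.2, such that the following holds for all $\varepsilon\in(0,\frac14]$ and $\beta\in(0,1)$. Apply Algorithm 1 with (3.10) and tolerance $\eta=\sqrt\varepsilon$ to the family (5.1), and put $\Lambda:=\ln(1/(\varepsilon\beta))$. With probability at least $1-\beta$, the output $\mathscr T$ has these properties.*

(a) *$E_y(\mathscr T)+E_z(\mathscr T)\le C\varepsilon$.*

(b) *Every $\mathscr T^*\in\mathbb T$ with $E_y(\mathscr T^*)\le c\varepsilon$ or $E_z(\mathscr T^*)\le c\varepsilon$ satisfies*

$$\#\mathscr T-\#\mathscr T_0\le2c_0\,(\#\mathscr T^*-\#\mathscr T_0).$$

(c) *The algorithm uses $O(\Lambda^{4+k})$ solves with linear reference operators, on meshes with $O(\#\mathscr T)$ elements, and $O(\Lambda^{5+k}\,\#\mathscr T)$ further arithmetic operations and Gaussian samples.*

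*Proof.* We work on the event of Theorem 3.4, which applies by Theorem 3.6. Then $W(\mathscr T)\le c_V\eta$. Lemma 5.1 gives $\delta(\mathscr T)\lesssim\eta$, and Theorem 4.1 gives (a).

For $\mathscr T^*$ as in (b), the same two results give

$$W(\mathscr T^*)\lesssim\delta(\mathscr T^*)\lesssim\sqrt c\,\eta.$$

If $c$ is small enough, then $W(\mathscr T^*)\le2^{-9}\eta$, and (3.7) proves (b).

The number of solves and the size of their meshes follow from Theorem 3.6, because $n_\kappa\lesssim\Lambda^k$ and $\ln d\lesssim\Lambda$. Lemma 5.1 shows that $\max_{K\in\mathscr T}h_K\lesssim\eta$, so $d_0\lesssim\eta^{-n}\lesssim\#\mathscr T$.

For one function $\hat y_j(x)$ or $g_j(x)$, polynomial moments can be accumulated from children to parents in the union of $\hat S$ and the tree of $U_\eta$. This gives all required local errors, or the elementwise projection for one tree $S^i$, in $O(\#\mathscr T)$ operations. Apart from the solves, a product with $G_i$ thus costs $O(Rn_\kappa\#\mathscr T)$ operations, and there are at most $LRMq\lesssim\Lambda^4$ such products. Each of the at most $LR$ calls of PRUNE costs $O(\Lambda\,\#\mathscr T)$. Sampling, evaluating $\bar e$, and voting are dominated by these costs. This proves (c). ∎

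The next corollary provides the spatial part of the bounds required in [17, (3.15) (a,b)] for all iterates at once.

COROLLARY 5.3. *On the event of Theorem 5.2, the following holds simultaneously for all $\gamma>0$ and all distributions of $(\kappa,f)$, targets $\hat q$, and sets $U_{\rm ad}$ admitted by Assumption 2.1. For every $u\in U_{\rm ad}$,*

$$|\hat J(u)-\hat J_{\mathscr T}(u)|+\|\nabla\hat J(u)-\nabla\hat J_{\mathscr T}(u)\|\lesssim\varepsilon,\qquad|\chi(u)-\chi_{\mathscr T}(u)|\lesssim\tau\varepsilon.$$

*In particular, every stationary point $u$ of the discretized problem satisfies $\chi(u)\lesssim\tau\varepsilon$, and every global minimizer of it is $O(\varepsilon)$-optimal for (2.2).*

*Proof.* The gradient error is at most $E_z(\mathscr T)$. The states are uniformly bounded, so the objective function error is $O(E_y(\mathscr T))$. The estimate for $\chi$ follows because $P_{U_{\rm ad}}$ is nonexpansive. ∎

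*Remark 5.4.*

- The operators $Z_j$ can be realized by $O(\Lambda)$ steps of a stationary iteration with an optimal symmetric multilevel preconditioner for bisection meshes [11]. The total work is then $O(\Lambda^{5+k}\#\mathscr T)$.
- The construction solves no nonlinear equation and does not use $a$, $\varphi$, $f$, $\hat q$, $\gamma$, $U_{\rm ad}$, or the distribution of $\xi$. The cost bound does grow exponentially with the number $k$ of parameters in the piecewise constant factor.
- By Theorem 4.1 and Lemma 5.1, a worst-case gradient error $\varepsilon$ requires at least of the order of $\varepsilon^{-n/2}$ elements. Whenever graded bisection meshes attain this order, as for the Laplacian on polygons [3, 19], the algorithm attains it without knowing the singular exponents. If no meshes attain it, Theorem 5.2 still applies. A gradient bound that is linear in the energy error would need $\delta(\mathscr T)\lesssim\varepsilon$, and hence at least of the order of $\varepsilon^{-n}$ elements, to certify the same accuracy for all controls.

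## Appendix A. Optimality proof for Algorithm 1.

The proof of Theorem 3.4 rests on two lemmas. The first bounds the number of bisections that PRUNE makes outside a good comparison tree. This is what prevents a logarithmic loss when the levels are summed.

LEMMA A.1. *Let $e$ be an error family with $e(\hat S)\le t$, and let $S:=\mathrm{PRUNE}(e,S^\circ,\hat S,t)$. Then $e(S)\le3t$. If $S'$ and $S^*$ are trees with $e(S')\le t$ and $e(S^*)<t$, then*

$$\#\big(S\setminus(S^\circ\cup S^*)\big)\le2\,\frac{e(S^*)}t\,\#(S'\setminus S^\circ).$$

*Proof.* Put $n':=\#(S'\setminus S^\circ)$. The tree $S^\circ\cup(S'\cap\hat S)$ is feasible for (3.6). It has error at most $2t$ and at most $n'$ members outside $S^\circ$. If $2^i\ge n'$, the minimizer of (3.6) therefore has error at most $3t$. The choice $S'=\hat S$ proves the first claim. For general $S'$, the final index $i$ is either zero or satisfies $2^i<2n'$.

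Let $X:=S\setminus(S^\circ\cup S^*)$. The set $S\setminus X=S^\circ\cup(S\cap S^*)$ is a feasible tree. The optimality of $S$ and (3.3) give

$$2^{-i}t\,\#X\le e(S\setminus X)-e(S)=\sum_{K\in X}\Delta_K\le e(S^*).$$

If $i=0$, then $\#X<1$, so $X$ is empty. Otherwise, use $2^i<2n'$. ∎

The second lemma turns weighted averages into a bound on the spectral norm $\|\cdot\|_{\rm op}$.

LEMMA A.2. *Let $p\ge\max\{3,\log_2d\}$, and let $H_1,\dots,H_R$ be symmetric positive semidefinite $d\times d$ matrices. Set $G_0:=0$ and $G_i:=G_{i-1}+H_i$. Suppose that, with $\mu_0,\mu_1\ge0$,*

$$\operatorname{tr}(G_{i-1}^{p-1}H_i)\le\mu_0\operatorname{tr}(G_{i-1}^{p-1}),\qquad\|H_i\|_{\rm op}\le\mu_1\qquad(i=1,\dots,R).$$

*Then $\|G_R\|_{\rm op}\le4\mu_0R+\mu_1\sqrt{8pR}$.*

*Proof.* Let $\Phi(G):=(\operatorname{tr}|G|^p)^{2/p}$ be the squared Schatten $p$-norm. The smoothness inequality of Ball, Carlen, and Lieb [4, Thm. 1] implies, for $p\ge2$,

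$$\Phi(G+H)+\Phi(G-H)\le2\Phi(G)+2(p-1)\Phi(H).$$

By convexity, $\Phi(G-H)\ge\Phi(G)-\Phi'(G)H$. Hence

$$\Phi(G+H)\le\Phi(G)+\Phi'(G)H+2(p-1)\Phi(H).$$

Here $\Phi'(0)=0$, and $\Phi'(G)H=2\Phi(G)^{1-p/2}\operatorname{tr}(G^{p-1}H)$ for positive semidefinite $G\ne0$.

Put $a_i:=\Phi(G_i)^{1/2}$. Since $d^{1/p}\le2$, Hölder's inequality gives $\operatorname{tr}(G_{i-1}^{p-1})\le2a_{i-1}^{p-1}$, and we also have $\Phi(H_i)\le4\mu_1^2$. It follows that

$$a_i^2\le a_{i-1}^2+4\mu_0a_{i-1}+8p\mu_1^2.$$

The sequence $(a_i)$ is nondecreasing, so summation yields $a_R^2\le4\mu_0Ra_R+8pR\mu_1^2$. The claim follows from this and $\|G_R\|_{\rm op}\le a_R$. ∎

*Proof of Theorem 3.4.* On level $\ell$, write $t:=2^{-8}\varepsilon_\ell^2$ and $\hat w(S):=\|\hat H(S)\|_{\rm op}^{1/2}$.

*Step 1: The random event.* Let $B$ be positive semidefinite and $\Theta:=M^{-1}\sum_s\zeta_s^\top B\zeta_s$. By the tail bounds for weighted chi-square variables [22, Lem. 1], each of the events

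$$\Theta<\big(1-2\sqrt{\lambda/M}\big)\operatorname{tr}B,\qquad\Theta>\big(1+2\sqrt{\lambda/M}+2\lambda/M\big)\operatorname{tr}B$$

has probability at most $\exp(-\lambda)$ for $\lambda>0$. With $\lambda=M/32$, each of the inequalities $\Theta\ge\frac12\operatorname{tr}B$ and $\Theta\le\frac32\operatorname{tr}B$ fails with probability at most $\exp(-M/32)$.

Consider a round with $G:=G_{i-1}\ne0$, conditioned on the past. Almost surely, the $x_s$ do not vanish. Apply the lower bound to $B=G^q\hat H_KG^q$ for all $K\in\hat S\cup\hat{\mathscr T}$, and the upper bound to $B=G^{2q}$. These are at most $2\#\hat{\mathscr T}$ inequalities. Hence, except with probability $\beta/(LR)$,

$$\operatorname{tr}(G^{p-1}\hat H_K)\le3\,\bar e_K\operatorname{tr}(G^{p-1})\quad\text{for all }K\in\hat S\cup\hat{\mathscr T}. \tag{A.1}$$

With probability at least $1-\beta$, this holds in all such rounds of all levels. We assume so from now on. Since (A.1) holds element by element, it can be summed over partitions that depend on the samples.

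*Step 2: Accuracy.* We prove $w(S_\ell)\le\varepsilon_\ell$ by induction. For $\ell=0$ this follows from the choice of $L$. If it holds for $\ell-1$, then (3.5) holds on level $\ell$. By the triangle inequality for the seminorms $e(S;\cdot,\cdot)^{1/2}$ and the definition of $\bar e$,

$$|\hat w(S)-w(S)|\le\vartheta\varepsilon_\ell,\qquad\bar e(S)\le\hat w(S)^2\qquad\text{for every tree }S. \tag{A.2}$$

The functions $\hat y_j(x)$ are piecewise polynomials on $\hat{\mathscr T}$. Thus only the oscillation contributes to $\hat w(\hat S)$, and (3.5) gives $\bar e(\hat S)\le\vartheta^2\varepsilon_\ell^2\le t$. Lemma A.1 yields $\bar e(S^i)\le3t$. Summing (A.1) over $\mathscr L(S^i)$, we obtain

$$\operatorname{tr}\big(G_{i-1}^{p-1}\hat H(S^i)\big)\le9t\operatorname{tr}(G_{i-1}^{p-1}).$$

This is also true if $G_{i-1}=0$. Moreover, $S^i\supset S_{\ell-1}$, so

$$\|\hat H(S^i)\|_{\rm op}\le\hat w(S_{\ell-1})^2\le(2+\vartheta)^2\varepsilon_\ell^2\le5\varepsilon_\ell^2.$$

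Now apply Lemma 3.1 to the error families $(x^\top\hat H_Kx)_K$ for all $x$, and then Lemma A.2. As $R=2^{11}p$, this gives

$$\hat w(S_\ell)^2\le\tfrac2R\|G_R\|_{\rm op}\le72t+\tfrac{10}{16}\varepsilon_\ell^2=\tfrac{29}{32}\varepsilon_\ell^2.$$

By (A.2), $w(S_\ell)\le(\sqrt{29/32}+2^{-9})\varepsilon_\ell\le\varepsilon_\ell$, which completes the induction. The bound $W(\mathscr T)\le c_V\varepsilon$ follows from (3.4).

*Step 3: Size.* Let $W(\mathscr T^*)\le\vartheta\varepsilon$ and $S^*:=S(\mathscr T^*)$. By (3.4) and (A.2), every call of PRUNE on level $\ell$ has

$$\bar e(S^*)\le(2\vartheta\varepsilon_\ell)^2=2^{-8}t.$$

Define $S'_\ell:=S_{\ell+5}$ if $\ell\le L-5$, and $S'_\ell:=S^*$ otherwise. In the first case, Step 2 and (A.2) give

$$\bar e(S'_\ell)\le(2^{-5}+2^{-9})^2\varepsilon_\ell^2\le t.$$

The use of a tree from a later level is legitimate, because (A.2) holds for all trees simultaneously. In the second case, $\bar e(S'_\ell)\le t$ was just shown.

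Put $n_\ell:=\#(S'_\ell\setminus S_{\ell-1})$. Lemma A.1 gives

$$\#\big(S^i\setminus(S_{\ell-1}\cup S^*)\big)\le2^{-7}n_\ell,$$

which holds trivially in rounds with $S^i=S_{\ell-1}$. By Lemma 3.1,

$$\#\big(S_\ell\setminus(S_{\ell-1}\cup S^*)\big)\le2^{-6}n_\ell.$$

Each member of $S_L$ lies in at most six of the sets $S_{\ell+5}\setminus S_{\ell-1}$. Therefore $\sum_\ell n_\ell\le6\,\#S_L+5\,\#S^*$, and summation over the levels yields

$$\#S_L\le\#S^*+\#(S_L\setminus S^*)\le\#S^*+2^{-6}\big(6\,\#S_L+5\,\#S^*\big).$$

It follows that $\#S_L\le2\,\#S^*$. Since $\#S^*=\#\mathscr T^*-\#\mathscr T_0$, the closure estimate (2.4) proves (3.7). ∎
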